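# A tight bound on the order of regular distributed algorithms for in-network resource allocation with multiple demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many real state variables an agent needs in order to solve a resource allocation problem with scalar decisions and $p$ weighted demand equations. Kia's algorithm uses $3p+1$. Our agents are anonymous, do not know the network size, and receive weighted sums of their neighbors' messages. We call an algorithm *regular* if it is time-invariant or periodic and, for the cost $x^2/2$, is continuously differentiable and at rest when there is no demand. We prove that a regular algorithm whose error tends to zero, uniformly relative to small demands, needs $2p-1$ states at some agents. This holds for messages of any dimension and after any fixed number of set-up rounds. A time-invariant algorithm that transmits gradient information attains the bound. It converges for convex costs over connected undirected graphs. With a sufficiently large gain, it converges exponentially for strongly convex costs over switching, uniformly connected, weight-balanced digraphs. Finally, we show that periodicity cannot be dropped from the lower bound. For smooth strongly convex costs, given a common clock and bounds on curvature and connectivity, $4r+3$ states and scalar messages give error $O(\exp(-c\,t^{r/(r+1)}))$ for every $r\ge1$ and every $p$.

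**Keywords:** Distributed optimal resource allocation; Lower bounds; Minimal order; Periodic systems; Weight-balanced digraphs

## 1. Introduction

This paper is about the memory that $N$ networked agents need to compute

$$x^\star\in\arg\min_{x\in\mathbb R^N}\ \sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \sum_{i=1}^N\omega^ix^i=\sum_{i=1}^N b^i. \tag{1}$$

Agent $i$ holds a convex cost $f^i:\mathbb R\to\mathbb R$, a weight vector $\omega^i\in\mathbb R^p$ and a share $b^i\in\mathbb R^p$ of the demand. It wants only its own component of $x^\star$. A main feature of Kia's algorithm [1] is that its *order*, the number of state variables per agent, is $3p+1$ for every $N$. Since each agent seeks a single number, one may hope to remove the dependence on $p$ as well. For instance, the agents could cycle through the demands, or work on changing linear combinations of them. We determine how far the order can be reduced in a class of algorithms that contains such periodic designs, and we show what changes outside it.

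*Literature review:* For problem (1), the algorithm of Li and Su [2] has order $2p+1$. The dual method from which it is derived has order $2p$ and solves a local minimization exactly. For one unweighted demand, the Laplacian-gradient flow has order one [3]. The reduced-order method of [4] reaches only an approximate solution. Compression [5] shortens messages but retains vector states, and the lower bounds of [6] concern rounds of communication and computation.

The closest lower bound that we know is due to Sundararajan, Van Scoy and Lessard [7, Corollary 6]. They show that one state vector does not suffice for consensus optimization if the updates are linear, time-invariant, and identical across agents and coordinates. For the same type of algorithm, Van Scoy and Lessard [8] show that a second-order consensus estimator is always present. Both proofs decouple the network into scalar transfer functions. That reduction is unavailable when updates mix the demands, depend on private weights, or vary in time. Dimension bounds in other models include minimal lifting for resolvent splittings [9] and the size of equilibrium message spaces [10].

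*Statement of contributions:* We work with anonymous agents that do not know $N$ and that receive weighted sums of messages. Section 3 gives the model and defines *regular* and *exact*.

- Every regular exact algorithm has order at least $2p-1$ at some agents (Theorem 4.1). No structure across demands and no internal stability is assumed. Exactness is needed only on well-connected, well-conditioned undirected instances with costs $x^2/2$. The proof compares the multiplicity of the eigenvalue $1$ on three nested families of closed-loop systems.
- Order $2p-1$ is attained by a time-invariant algorithm that uses only gradient evaluations (Theorem 4.2). It handles convex costs on undirected graphs and, under a gain condition, strongly convex costs on switching weight-balanced digraphs. Unlike those of [1,2], its messages contain gradient information.
- For smooth strongly convex costs with known bounds on curvature and connectivity, an aperiodic schedule makes the order independent of both $N$ and $p$ (Theorem 4.3). Seven states give error $O(e^{-c\sqrt t})$, and $O(1/\epsilon)$ states give error $O(e^{-ct^{1-\epsilon}})$.

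## 2. Preliminaries

### 2.1. Notations

Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $e_1,\dots,e_p$ is the standard basis of $\mathbb R^p$. Superscripts index agents, and dropping the superscript stacks the local variables. The stacked demand shares are denoted by $\mathbf b$ and their sum by $b$. We set $\Omega=[\omega^1,\dots,\omega^N]$.

### 2.2. Graph theory

The weight $a_{ij}\ge0$ is positive when agent $i$ hears agent $j$. The degree of $i$ is $\sum_ja_{ij}$, and the Laplacian is given by $(Ly)^i=\sum_ja_{ij}(y^i-y^j)$. A digraph is weight-balanced if $\mathbf 1^\top L=0$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. On stacked vectors, $L$ and $\Pi$ stand for $L\otimes I_p$ and $\Pi\otimes I_p$.

For $\lambda_0>0$, a switching digraph is *$\lambda_0$-connected* if its weights are bounded and piecewise constant, it is always weight-balanced, and $y^\top L(t)y\ge\lambda_0\|\Pi y\|^2$ for all $y$ and $t$. A digraph that switches among finitely many strongly connected, weight-balanced digraphs has this property for some $\lambda_0$.

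### 2.3. Steady-state gains of analytic families

Let $\Phi(\eta)$ and $C(\eta)$ be entire matrix functions of a complex vector $\eta$, with $\Phi$ square, and let $\Psi$ be a constant matrix. Write $\nu(\eta)\ge0$ for the algebraic multiplicity of $1$ as an eigenvalue of $\Phi(\eta)$. Let $E(\eta)$ be the corresponding spectral projector, and put

$$G(\eta)=C(\eta)E(\eta)\Psi .$$

For a complex subspace $\mathcal S$ defined by real linear equations, let $\nu(\mathcal S)$ be the minimum of $\nu$ on $\mathcal S$. Let $\mathcal S^\circ$ be the set where this minimum is attained.

**Lemma 2.1** (*Gain and multiplicity*).

(a) *If $C(\eta)\Phi(\eta)^k\Psi$ converges as $k\to\infty$, its limit is $G(\eta)$.*

(b) *The set $\mathcal S^\circ$ is connected, open and dense in $\mathcal S$, and its real points are dense among the real points of $\mathcal S$. The function $G$ is holomorphic on $\mathcal S^\circ$.*

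(c) *If $\eta_l\in\mathcal S^\circ$ and $\eta_l\to\eta_0$, there are matrices $D_l$ such that*

$$G(\eta_l)-D_l\to G(\eta_0),\qquad \operatorname{rank}D_l\le\nu(\eta_0)-\nu(\mathcal S).$$

**Proof.** For (a), the rational function $C(\lambda I-\Phi)^{-1}\Psi$ equals $\sum_{k\ge0}\lambda^{-k-1}C\Phi^k\Psi$ for $|\lambda|>1$. By Abel's theorem, its product with $\lambda-1$ tends to $\lim_k C\Phi^k\Psi$ as $\lambda\downarrow1$. That limit is therefore its residue at $1$, which is $CE\Psi$.

The coefficient of $(\lambda-1)^{\nu(\mathcal S)}$ in $\det(\lambda I-\Phi(\eta))$ is a nonzero entire function on $\mathcal S$, and $\mathcal S^\circ$ is the complement of its zero set. Such a complement is connected, open and dense [11]. A nonzero entire function also cannot vanish on an open set of real points. This proves the first sentence of (b).

Fix $\eta_0$ and a closed disc centered at $1$ that contains no eigenvalue of $\Phi(\eta_0)$ other than $1$. Near $\eta_0$, the spectral projector $\tilde E(\eta)$ of this disc is holomorphic and has constant rank $\nu(\eta_0)$ [12, Chapter II]. Thus $\tilde E(\eta)-E(\eta)$ is a projector of rank $\nu(\eta_0)-\nu(\eta)$. It vanishes when $\eta,\eta_0\in\mathcal S^\circ$, which completes (b). For (c), take $D_l=C(\eta_l)(\tilde E(\eta_l)-E(\eta_l))\Psi$ for large $l$. □

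## 3. Problem statement

**Assumption 1.** The matrix $\Omega$ has rank $p$, and $0<\|\omega^i\|\le1$ for all $i$. Each $f^i$ is convex with a locally Lipschitz derivative, and (1) has a minimizer.

A feasible $x^\star$ is then optimal if and only if, for some $\mu^\star\in\mathbb R^p$,

$$\nabla f^i(x^{\star i})+\omega^{i\top}\mu^\star=0,\qquad i=1,\dots,N. \tag{2}$$

We let the agents tune their dynamics during a fixed number $R\ge1$ of *set-up rounds*. Agent $i$ starts with the label $\theta^i_0=(f^i,\omega^i)$. Its label $\theta^i_h$ after round $h$ consists of $\theta^i_{h-1}$ together with, for each label $\vartheta$, the total weight $\sum_{j:\theta^j_{h-1}=\vartheta}a_{ij}$. Write $\theta^i=\theta^i_R$. One round already reveals the agent's degree and the costs and weight vectors of its neighbors. Agents have no identifiers and are not told $N$.

An *algorithm* assigns to each label $\theta$ an order $n(\theta)$ and five maps $Y,F,Z,J,X$. Agent $i$ has a state $z^i\in\mathbb R^{n(\theta^i)}$ and runs

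$$\begin{aligned}
y^i&=Y(t,\theta^i,b^i,z^i), & s^i&=\textstyle\sum_ja_{ij}y^j,\\
\dot z^i&=F(t,\theta^i,b^i,z^i,s^i), & z^i(0)&=Z(\theta^i,b^i),\\
z^i(k)&=J(k,\theta^i,b^i,z^i(k^-),s^i(k^-)), & k&=1,2,\dots,\\
x^i&=X(t,\theta^i,b^i,z^i,s^i).
\end{aligned}\tag{3}$$

The messages $y^i$ may have any finite dimension. The constant data $\theta^i,b^i$ do not count toward the order. Trivial jumps give continuous-time algorithms, and $F=0$ gives discrete-time ones. The two algorithms that we construct use the graph only through $(Ly)^i$, so they are also defined on switching digraphs.

**Definition 3.1** (*Regular algorithm*). An algorithm is *regular* if the following hold.

- (i) Its maps are $T$-periodic in time for some integer $T\ge1$. This includes time-invariant maps.
- (ii) When all costs are $x^2/2$, the five maps vanish at $(b^i,z^i,s^i)=0$ and are continuously differentiable in these variables near zero. The maps $Y,F$ and their derivatives are jointly continuous in $(t,b^i,z^i,s^i)$, up to the endpoints, on each interval of a finite partition of $[0,T]$.

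**Definition 3.2** (*Exactness*). Fix a graph and weight vectors, and let all costs be $x^2/2$. An algorithm is *exact* on this network if there is a function $\varepsilon(t)\to0$ such that

$$\|x(t)-x^\star\|\le\varepsilon(t)\|\mathbf b\|$$

for all $t\ge0$ and all $\mathbf b$ in some neighborhood of zero.

The algorithms of [1–3] are linear for these costs. For a linear algorithm, exactness just means that $x(t)\to x^\star$ for every $\mathbf b$. Affine algorithms, such as those with a fixed nonzero initial state, are covered too: subtracting the trajectory for $\mathbf b=0$ gives a linear algorithm of the same order.

Our objective is to find the least possible worst-case order of a regular algorithm that is exact on all connected undirected networks satisfying Assumption 1.

## 4. Minimal order of distributed algorithms for optimal resource allocation

We first prove the lower bound, then attain it, and then show that it fails without periodicity.

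### 4.1. The lower bound

Fix $\omega_0\in\mathbb R^p$ with $0<\|\omega_0\|\le1$, and numbers $d>0$ and $\delta\in(0,1)$. A *test network* is undirected, has all costs equal to $x^2/2$, and is built as follows.

- (T1) A *core* of $N_c$ agents with weight vector $\omega_0$ is joined by a complete graph. In this graph every degree is $d$, and $|N_ca_{ij}/d-1|<\delta$ for $i\ne j$.
- (T2) Each core agent receives one more link of weight $d$. Either it is paired with another core agent, and $d$ is added to the weight of their edge, or it is joined to the first agent of its own *$j$-tail*, for some $j\le p$. A $j$-tail is a path of $R+1$ new agents with edge weights $d$. Its last agent, the *end*, has weight vector $e_j$, and the others have $\omega_0$.
- (T3) For each $j$ there are at least $N_c/(2p)$ $j$-tails.

These instances stay well conditioned as $N$ grows, since $\Omega\Omega^\top/N\ge I/(2p(R+2))$. They also stay well connected: the core has algebraic connectivity at least $(1-\delta)d$, and the tails are disjoint paths of fixed length.

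Every agent other than an end has weight vector $\omega_0$ and degree $2d$. By induction on $h$, all agents at distance greater than $h$ from every end have one and the same label after round $h$. Hence all core agents of all test networks have the same final label $\theta_c$. A second induction shows that the label of a tail agent depends only on $j$ and on its position in the tail.

**Theorem 4.1** (*Lower bound on the order*). *Fix $\omega_0,d,\delta$ as above. If a regular algorithm with $R$ set-up rounds is exact on every test network, then*

$$n(\theta_c)\ge2p-1 .$$

*This holds whatever the dimension of the messages and the orders of the other agents.*

We prepare the proof with two reductions.

*Linearization.* By Definition 3.1(ii), $x(kT)$ is differentiable in $\mathbf b$ at $\mathbf b=0$. Its derivative is generated by the algorithm whose five maps are the linearizations of the original ones at zero. The optimizer $x^\star=\Omega^\top(\Omega\Omega^\top)^{-1}b$ is linear in $\mathbf b$. By exactness, the derivative differs from this linear map by at most $\varepsilon(kT)$ in norm. We may therefore assume that the algorithm is linear and that $x(kT)\to x^\star$ for every $\mathbf b$ on every test network.

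*Reduced systems.* We use quotients by equitable partitions [13], extended to complex parameters. For $K\ge p$, consider $K$ *units*. Unit $\alpha\le p$ is a core agent together with an $\alpha$-tail. Unit $\alpha>p$ is a single core agent with a loop of weight $d$. All agents use the maps of the labels they have in test networks. Put

$$H_\alpha=e_\alpha e_\alpha^\top+(R+1)\omega_0\omega_0^\top\quad(\alpha\le p),\qquad H_\alpha=\omega_0\omega_0^\top\quad(\alpha>p).$$

Thus $H_\alpha$ is the sum of $\omega^i\omega^{i\top}$ over unit $\alpha$.

Let $\mathcal P_K$ be the space of pairs $\eta=(\rho,\Lambda)$, where $\rho\in\mathbb C^K$ and $\Lambda=\Lambda^\top\in\mathbb C^{K\times K}$. Write $y_\alpha$ for the message of the core agent of unit $\alpha$. In addition to the input from its tail or loop, this agent receives

$$d\,y_\alpha-\rho_\alpha\sum_{\gamma=1}^K\Lambda_{\alpha\gamma}y_\gamma . \tag{4}$$

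The core agent of unit $K$ holds the demand share $\zeta\in\mathbb R^p$, and all other shares are zero.

Append $\zeta$ to the state as a constant. The transition matrix over one period then has the form

$$\Phi_K(\eta)=\begin{bmatrix}\Phi^0_K(\eta)&*\\0&I_p\end{bmatrix}. \tag{5}$$

It is entire in $\eta$, because the linear flow and jump equations have coefficients that are polynomial in $\eta$. At time $kT$, the decisions of the $p$ ends form the vector $C(\eta)\Phi_K(\eta)^k\Psi\zeta$, with $C$ polynomial and $\Psi$ constant. Section 2.3 therefore applies, with a $p\times p$ gain $G$. We use it on the nested spaces

$$\mathcal P_K\ \supset\ \mathcal L_K=\{\Lambda\mathbf 1=0\}\ \supset\ \mathcal D_K=\{\Lambda\mathbf 1=0,\ \rho_K=0\}.$$

**Lemma 4.1** (*Gain of the reduced system*). *Let $K>p$. Then $G=0$ on $\mathcal P_K^\circ$. At every real point of $\mathcal L_K^\circ$ with $\rho>0$,*

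$$G(\eta)=H(\rho)^{-1},\qquad\text{where}\quad H(\rho)=\sum_{\alpha=1}^K\frac{\rho_K}{\rho_\alpha}H_\alpha . \tag{6}$$

**Proof.** For real $\eta$ with $\rho>0$, put $\pi_\alpha=\rho_\alpha^{-1}/\sum_\gamma\rho_\gamma^{-1}$ and define $W$ by

$$d\,W\operatorname{Diag}(\pi)=dI-\operatorname{Diag}(\rho)\Lambda .$$

The matrix $W$ is symmetric because $\rho_\alpha\pi_\alpha$ does not depend on $\alpha$. The pair $(\pi,W)$ is continuous in $\eta$. It ranges over all positive probability vectors and all real symmetric matrices. The input (4) equals $d\sum_\gamma W_{\alpha\gamma}\pi_\gamma y_\gamma$. Moreover, $\Lambda\mathbf 1=0$ if and only if $W\pi=\mathbf 1$.

*Points of $\mathcal L_K$.* Consider the real points of $\mathcal L_K$ with $\rho>0$, with $\pi_\alpha>1/(2p)$ for $\alpha\le p$, and with $|W_{\alpha\gamma}-1|<\delta$ for all $\alpha,\gamma$. They form a relatively open set, which is nonempty because $W=\mathbf 1\mathbf 1^\top$ is allowed. The points with rational $\rho$ are dense in it.

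At such a point, choose a large $N_c$ for which all $N_\alpha=\pi_\alpha N_c$ are even integers. Split the core into classes of these sizes. Join distinct agents of classes $\alpha$ and $\gamma$ with weight $dW_{\alpha\gamma}/N_c$, multiplied by $N_\alpha/(N_\alpha-1)$ if $\alpha=\gamma$. The total weight from an agent of class $\alpha$ to class $\gamma$ is then $dW_{\alpha\gamma}\pi_\gamma$, and these totals sum to $d$. Attach $\alpha$-tails to the agents of each class $\alpha\le p$, and pair the agents within each remaining class. For large $N_c$ this is a test network.

Give the share $\zeta$ to each agent of class $K$, and zero to all other agents. Copying the trajectory of unit $\alpha$ to every member of class $\alpha$, and to its tail if it has one, solves the network equations. Here $\Omega\Omega^\top=N_c\sum_\alpha\pi_\alpha H_\alpha$ and $b=N_c\pi_K\zeta$. The optimal decisions of the ends therefore form the vector $H(\rho)^{-1}\zeta$. Exactness and Lemma 2.1(a) give (6) at these points.

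*Points of $\mathcal P_K$.* Now consider the nonempty open set of real points of $\mathcal P_K$ with the same conditions on $\rho$ and $\pi$, and with $|W_{\alpha\gamma}|<\delta$. Again take $\rho$ rational and $N_c$ large. Form classes $\alpha+$ and $\alpha-$, each of even size $N_\alpha=\pi_\alpha N_c/2$. Between classes with indices $\alpha,\gamma$, use the weight

$$d(1+W_{\alpha\gamma})/N_c\ \text{ for equal signs},\qquad d(1-W_{\alpha\gamma})/N_c\ \text{ for opposite signs}.$$

Within a class, multiply the weight by $N_\alpha/(N_\alpha-1)$. Every degree in the core is $d\sum_\gamma\pi_\gamma=d$. Adding tails and pairs as before gives a test network.

Give the shares $\pm\zeta$ to the agents of classes $K\pm$. If the classes $\gamma\pm$ send $\pm y_\gamma$, then class $\alpha\pm$ receives $\pm d\sum_\gamma W_{\alpha\gamma}\pi_\gamma y_\gamma$ through the complete graph. By linearity, the network trajectory consists of copies of the reduced trajectory and its negative. The total demand is zero, so $x^\star=0$. Thus $G=0$ at these points.

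*Continuation.* By Lemma 2.1(b), $G$ is holomorphic on $\mathcal P_K^\circ$, and $\big(\prod_{\alpha<K}\rho_\alpha\big)\big(H(\rho)G-I\big)$ is holomorphic on $\mathcal L_K^\circ$. By density and continuity, each vanishes on a nonempty open set of real points of its domain. Both domains are connected, so both functions vanish identically. □

**Proof of Theorem 4.1.** Let $n=n(\theta_c)$ and $K>p$. We establish three inequalities.

*Step 1.* Choose a real $\eta_0\in\mathcal L_K^\circ$ with $\rho>0$, and points $\eta_l\in\mathcal P_K^\circ$ tending to it. By Lemma 4.1, $G(\eta_l)=0$ while $G(\eta_0)$ is invertible. The matrices $D_l$ of Lemma 2.1(c) tend to $-G(\eta_0)$, so they eventually have rank $p$. Hence

$$\nu(\mathcal L_K)\ge\nu(\mathcal P_K)+p. \tag{7}$$

*Step 2.* Choose a real $\eta_0\in\mathcal D_K^\circ$ with $\rho_\alpha>0$ for $\alpha<K$. Choose real points $\eta_l\in\mathcal L_K^\circ$ with $\rho>0$ tending to it. The matrix $\bar H=\sum_{\alpha<K}H_\alpha/\rho_\alpha$ is positive definite at all these points, including $\eta_0$. By (6) and the Sherman–Morrison formula, at $\eta_l$ we have

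$$\rho_KG=\Big(\bar H+\frac{\omega_0\omega_0^\top}{\rho_K}\Big)^{-1}=\bar H^{-1}-\frac{\bar H^{-1}\omega_0\omega_0^\top\bar H^{-1}}{\rho_K+\omega_0^\top\bar H^{-1}\omega_0}.$$

As $l\to\infty$ we have $\rho_K\to0$, and the right side tends to a matrix whose kernel is the line spanned by $\omega_0$. This limit has rank $p-1$. In Lemma 2.1(c), $G(\eta_l)-D_l$ is bounded, so $\rho_KD_l$ has the same limit. Hence

$$\nu(\mathcal D_K)\ge\nu(\mathcal L_K)+p-1. \tag{8}$$

*Step 3.* Take $\eta'=(\rho',\Lambda')\in\mathcal P_{K-1}^\circ$. Append $\rho_K=0$, and border $\Lambda'$ symmetrically so that all row sums vanish. This gives a point $\eta\in\mathcal D_K$. By (4), unit $K$ is unaffected by the other units. If its state and $\zeta$ are zero, it sends zero, and the other units follow the unforced reduced system with parameter $\eta'$.

Thus $\Phi^0_K(\eta)$ is block triangular. Its diagonal blocks are $\Phi^0_{K-1}(\eta')$ and an $n\times n$ matrix. By (5),

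$$\nu(\mathcal D_K)\le\nu(\mathcal P_{K-1})+n. \tag{9}$$

Combining (7)–(9) gives

$$\nu(\mathcal P_K)\le\nu(\mathcal P_{K-1})+n-(2p-1)\qquad\text{for every }K>p .$$

If $n<2p-1$, the nonnegative integers $\nu(\mathcal P_K)$ decrease strictly forever, which is impossible. □

**Remark 4.1** (*Random choice of demands*). Suppose the algorithm is linear with a deterministic initialization. Suppose also that the maps for each period are drawn independently from one distribution with bounded coefficients, using randomness shared by all agents. Then the bound holds even if we require only $\mathbb E\,x(kT)\to x^\star$.

Indeed, the reductions in Lemma 4.1 hold for each realization. By independence, the expected output is $(\mathbb EC)(\mathbb E\Phi_K)^k\Psi\zeta$. These expectations are entire in $\eta$ and retain the triangular forms in (5) and Step 3, so the proof applies to them.

### 4.2. An algorithm of order $2p-1$

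Let $P^i=I-\omega^i\omega^{i\top}/\|\omega^i\|^2$. Agent $i$ keeps $x^i\in\mathbb R$ and two vectors $v^i,\xi^i$ in the $(p-1)$-dimensional space orthogonal to $\omega^i$. For $\beta>0$ it runs

$$\begin{gathered}
y^i=\xi^i-\frac{\omega^i\,\nabla f^i(x^i)}{\|\omega^i\|^2},\qquad \psi^i=\beta\sum_ja_{ij}(y^i-y^j),\\
\dot x^i=\frac{\omega^{i\top}\psi^i}{\|\omega^i\|^2},\qquad \dot v^i=P^i\psi^i,\qquad \dot\xi^i=-v^i-P^i\psi^i .
\end{gathered}\tag{10}$$

The initial values are $x^i(0)=\omega^{i\top}b^i/\|\omega^i\|^2$, $v^i(0)=P^ib^i$ and $\xi^i(0)=0$.

Along $\omega^i$, algorithm (10) acts as the Laplacian-gradient flow of [3]. In the orthogonal directions it acts as the proportional-integral consensus used in [1,2]. The two Lyapunov functions below are modeled on those of [1].

**Theorem 4.2** (*Convergence at the minimal order*). *Let Assumption 1 hold.*

(a) *Over a fixed connected undirected graph, for every $\beta>0$, algorithm (10) drives $x(t)$ to a minimizer of (1).*

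(b) *Suppose that every $f^i$ is $m$-strongly convex, the switching digraph is $\lambda_0$-connected, and $\beta\lambda_0\min\{1,2m\}>1$. Then $x(t)$ converges exponentially to the minimizer, with constants that depend on the instance.*

**Proof.** Fix a minimizer $x^\star$ and a multiplier $\mu^\star$ satisfying (2). Define

$$\chi^i=x^i-x^{\star i},\qquad g^i=\nabla f^i(x^i)-\nabla f^i(x^{\star i}),\qquad \tilde\xi^i=\xi^i-P^i\mu^\star,$$

$$\tilde y^i=y^i-\mu^\star=\tilde\xi^i-\frac{\omega^ig^i}{\|\omega^i\|^2},\qquad w^i=\omega^i\chi^i+v^i .$$

Then $\dot w=\psi=\beta L\tilde y$. The initialization and weight balance give $\sum_iw^i=0$ at all times. By orthogonality, $\tilde\xi^\top v=g^\top\chi+\tilde y^\top w$. Let

$$V_0=\sum_i\big(f^i(x^i)-f^i(x^{\star i})-\nabla f^i(x^{\star i})\chi^i\big)+\tfrac12\|\tilde\xi\|^2\ge0 .$$

Along (10),

$$\dot V_0=-\tilde y^\top\psi-\tilde\xi^\top v=-\beta\tilde y^\top L\tilde y-g^\top\chi-\tilde y^\top w. \tag{11}$$

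(a) Put $V=V_0+w^\top L^+w/(2\beta)$, where $L^+$ is the pseudoinverse. Since $L^+L=\Pi$ and $\Pi w=w$, equation (11) gives

$$\dot V=-\beta\tilde y^\top L\tilde y-g^\top\chi\le0 .$$

Thus $w$ and $\tilde\xi$ are bounded. Because $\|w^i\|^2=\|\omega^i\|^2|\chi^i|^2+\|v^i\|^2$, the whole state is bounded.

Consider a trajectory with $\sum_iw^i=0$ on which $\dot V\equiv0$. Each product $g^i\chi^i$ is zero, which forces $g^i=0$. The vectors $\tilde y^i=\tilde\xi^i$ are all equal. Their common value is orthogonal to every $\omega^i$, so it is zero. Hence $\psi\equiv0$, $\xi$ is constant, and (10) gives $v\equiv0$. It follows that $x$ is feasible and satisfies (2) with $\mu^\star$.

By LaSalle's principle, the trajectory of (10) has a limit point with $v=0$, $\tilde\xi=0$ and $x=\hat x$, where $\hat x$ is a minimizer with multiplier $\mu^\star$. Rebuild $V$ with $\hat x$ in place of $x^\star$. This function is nonincreasing and tends to zero along a subsequence, so it tends to zero. Therefore $x(t)\to\hat x$.

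(b) Put $V=V_0+\frac12\|v+\tilde\xi\|^2$. Since $\frac{d}{dt}(v+\tilde\xi)=-v$, equation (11) gives

$$\dot V=-\beta\tilde y^\top L\tilde y-2g^\top\chi-\|v\|^2-2(\Pi\tilde y)^\top w .$$

Let $A_1=\|\Pi\tilde y\|$ and $A_2=(\|\chi\|^2+\|v\|^2)^{1/2}$, so that $\|w\|\le A_2$. By the gain condition, for some $c>0$,

$$\dot V\le-\beta\lambda_0A_1^2+2A_1A_2-\min\{1,2m\}A_2^2\le-c(A_1^2+A_2^2).$$

As $V\ge\frac m2\|\chi\|^2+\frac12\|\tilde\xi\|^2+\frac12\|v+\tilde\xi\|^2$, the state is bounded. Let $M$ be a Lipschitz constant of the gradients on a box containing $x^\star$ and all $x(t)$.

Let $\bar y$ be the average of the $\tilde y^i$. The identity $\omega^{i\top}\tilde y^i=-g^i$ gives $\|\Omega^\top\bar y\|\le MA_2+A_1$. Since $\Omega$ has rank $p$ and $\tilde\xi^i=P^i\tilde y^i$, the norm $\|\tilde\xi\|$ is at most a constant times $A_1+A_2$. Hence $V$ is at most a constant times $A_1^2+A_2^2$, and it decays exponentially. □

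For the cost $x^2/2$, algorithm (10) is linear and time-invariant, so it is regular. It is exact by Theorem 4.2(a). This settles the problem of Section 3.

**Corollary 4.1** (*Minimal order*). *Among regular algorithms that are exact on all connected undirected networks satisfying Assumption 1, the least worst-case order is $2p-1$. This holds for every $p\ge1$ and every fixed number of set-up rounds.*

### 4.3. Constant order with an aperiodic schedule

The next result shows that Theorem 4.1 fails for large $p$ if Definition 3.1(i) is removed.

**Theorem 4.3** (*Order independent of $N$ and $p$*). *Let Assumption 1 hold. Suppose each $f^i$ is $m$-strongly convex with an $M$-Lipschitz gradient, and the switching digraph is $\lambda_0$-connected. Suppose the agents know $m,M,\lambda_0$ and share a clock. For every integer $r\ge1$ there is an algorithm of the form (3), of order $4r+3$, with scalar messages and gains bounded in time, such that*

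$$\|x(t)-x^\star\|\le C\exp\big(-c\,t^{r/(r+1)}\big).$$

*The constants $C,c>0$ depend on the instance and on $r$. The algorithm satisfies Definition 3.1(ii).*

The construction represents the multiplier as $\Omega\phi/N$, with one scalar $\phi^i$ per agent. It computes each matrix product as a correction to an earlier one. Nested reference points of this kind come from iterative refinement [14] and nested variance reduction [15]. Consensus phases of growing length appear in [16]. The contraction estimate below follows [17], and the final argument is a small-gain argument as in [18].

**Proof.** Enlarge $M$ if necessary so that $\kappa=m/M\le1/2$. Put $Q=\Omega^\top\Omega/N$ and $\varpi=\Omega^\top b/N=Qx^\star$. Then $0\le Q\le I$. Let $\sigma$ be the least positive eigenvalue of $Q$, and let $\Pi_Q$ be the orthogonal projector onto its range. Choose $\phi^\star$ with $Q\phi^\star=\Omega^\top\mu^\star$.

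*The ideal iteration.* Consider the map on $\mathbb R^N\times\mathbb R^N$ given by

$$u^+=u-\frac{\nabla f(u)+Q\phi}{M},\qquad \phi^+=\phi+m(Qu^+-\varpi), \tag{12}$$

where $\nabla f(u)$ stacks the local gradients. Put $\chi=u-x^\star$ and $\tilde\phi=\Pi_Q(\phi-\phi^\star)$, and measure the error by

$$\epsilon^2=(1-\kappa)\|\chi\|^2+\frac{\|\tilde\phi\|^2}{mM}.$$

The difference quotients of each $\nabla f^i$ lie in $[m,M]$, so $\|\chi^++Q\tilde\phi/M\|\le(1-\kappa)\|\chi\|$. Also $\tilde\phi^+=\tilde\phi+mQ\chi^+$. Expanding the squares and using $\|Q\|\le1$ gives

$$(\epsilon^+)^2\le\|\chi^+\|^2+\frac2M\tilde\phi^\top Q\chi^++\frac{\|\tilde\phi\|^2}{mM}\le(1-\kappa)^2\|\chi\|^2+\frac{\|\tilde\phi\|^2}{mM}-\frac{\|Q\tilde\phi\|^2}{M^2}.$$

Hence

$$\epsilon^+\le q_0\,\epsilon,\qquad q_0=\sqrt{1-\kappa\sigma^2}\in(e^{-1},1). \tag{13}$$

*Products with scalar messages.* Suppose agent $i$ can compute any coordinate of a vector $h^i\in\mathbb R^p$ from its data and state. Fix an integer $\tau\ge1$. For $j=1,\dots,p$ in turn, the agents do the following:

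1. Set a scalar register $w^i$ to $h^i_j$.
2. Run $\dot w=-\lambda_0^{-1}L(t)w$ for $\tau$ time units.
3. Add $\omega^i_jw^i$ to an accumulator.

Each run preserves the average of $w$ and multiplies $\|\Pi w\|$ by at most $e^{-\tau}$. Since $\|\omega^i\|\le1$, the vector added to the accumulators is within $e^{-\tau}\|h\|$ of $\Omega^\top\sum_ih^i/N$. The procedure takes time $p\tau$.

With $h^i=b^i$, it approximates $\varpi$. With $h^i=\omega^iu^i$, it adds a vector $Q_\tau[u]$ satisfying

$$\|Q_\tau[u]-Qu\|\le e^{-\tau}\|u\|. \tag{14}$$

*The algorithm.* The agents run epochs with bases $B=2,4,8,\dots$. An epoch starts by computing an approximation $\hat\varpi$ of $\varpi$ with $\tau=2B^r$, and by setting $u_0=\phi_0=\hat u_0=\hat\phi_0=0$.

For $1\le k<B^r$, let $\ell(k)\in\{1,\dots,r\}$ be the least $\ell$ such that $B^\ell$ does not divide $k$. Put

$$k'=B^{\ell(k)}\lfloor k/B^{\ell(k)}\rfloor,\qquad \tau_k=2B^{\ell(k)} .$$

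Thus $k'$ is obtained by setting the last nonzero base-$B$ digit of $k$ to zero. Step $k$ computes, in this order,

$$\begin{aligned}
u_k&=u_{k-1}-\big(\nabla f(u_{k-1})+\hat\phi_{k-1}\big)/M,\\
\hat u_k&=\hat u_{k'}+Q_{\tau_k}[u_k-u_{k'}],\\
\phi_k&=\phi_{k-1}+m(\hat u_k-\hat\varpi),\\
\hat\phi_k&=\hat\phi_{k'}+Q_{\tau_k}[\phi_k-\phi_{k'}].
\end{aligned}\tag{15}$$

At the end of the epoch, the output $x$, which is initially zero, is replaced by $u_{B^r-1}$.

*Order and duration.* An agent keeps its four current values in (15), and the two hatted ones serve as accumulators. For each $\ell=1,\dots,r-1$, it also keeps the four values from the latest completed index divisible by $B^\ell$. These supply the values at $k'$ when $\ell(k)<r$. When $\ell(k)=r$, we have $k'=0$ and the values are zero. Together with $w^i$, $\hat\varpi^i$ and $x^i$, this makes $4r+3$ states.

Every operation other than consensus is a local jump at a prescribed integer time. For the cost $x^2/2$ all operations are linear, so Definition 3.1(ii) holds. At most $B^{r-\ell+1}$ indices have $\ell(k)=\ell$, so an epoch lasts at most

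$$2pB^r+4prB^{r+1}\le5prB^{r+1}. \tag{16}$$

*Accuracy of an epoch.* Fix $q\in(q_0,1)$. For a sequence indexed by $0\le k<B^r$, write $[h]=\max_kq^{-k}\|h_k\|$. Let $\Delta u_k=u_k-u_{k-1}$ with $\Delta u_0=0$, and define $\Delta\phi$ likewise.

The error $\hat u_k-Qu_k$ is the sum of the errors (14) made at the nonzero indices of the chain $k,k',k'',\dots$. There are at most $r$ such indices. Each of them, say $l$, satisfies $l'>k-B^{\ell(l)}$. Since $q>e^{-1}$, its contribution is at most

$$e^{-2B^{\ell(l)}}\|u_l-u_{l'}\|\le e^{-2B^{\ell(l)}}\frac{q^{l'}}{1-q}[\Delta u]\le\frac{e^{-B}q^k}{1-q}[\Delta u].$$

The same estimate holds for $\phi$. Define

$$S=[\hat u-Qu]+[\hat\phi-Q\phi]+\|\mathbf b\|,\qquad D=[\Delta u]+[\Delta\phi].$$

We have shown that

$$S\le\frac{re^{-B}}{1-q}\,D+\|\mathbf b\|. \tag{17}$$

In what follows, $C_1,C_2,\dots$ do not depend on $B$ or $k$. We have $\|\hat\varpi-\varpi\|\le e^{-2B^r}\|\mathbf b\|\le q^k\|\mathbf b\|$. Therefore $(u_k,\phi_k)$ differs by at most $C_1Sq^k$ from the result of applying (12) to $(u_{k-1},\phi_{k-1})$. By (13), $\epsilon_k\le q_0\epsilon_{k-1}+C_2Sq^k$. As $q_0<q$, this yields

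$$[\epsilon]\le C_3(\epsilon_0+S).$$

The increment in (12) has norm at most $C_4\epsilon$, because it depends on $\phi$ only through $Q\phi$, is Lipschitz, and vanishes at $(x^\star,\phi^\star)$. Hence

$$D\le C_5([\epsilon]+S)\le C_6(\epsilon_0+S).$$

For all sufficiently large $B$ we have $C_6re^{-B}/(1-q)\le1/2$. Inequality (17) then gives $S\le\epsilon_0+2\|\mathbf b\|$. The initial error $\epsilon_0$ is the same in every epoch, so these epochs end with $\|x-x^\star\|\le C_7q^{B^r}$.

Finally, let $B$ be the base of the last epoch completed by time $t$. Summing (16) through the next epoch gives $t\le10pr(2B)^{r+1}$. Thus

$$B^r\ge2^{-r}\big(t/(10pr)\big)^{r/(r+1)} .$$

This proves the bound for large $t$. Enlarging $C$ covers the finitely many earlier epochs. □

## 5. An example

A case that can be solved by hand shows the roles of the two auxiliary vectors in (10). Take $p=2$ and two agents joined by an edge of weight one, with costs $x^2/2$ and $\beta=1$. Let $\omega^1=e_1$, $\omega^2=e_2$, $b^1=e_1$ and $b^2=0$. Then $x^\star=(1,0)$.

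The second demand coordinate stays at rest. Write $v,\xi$ for the first coordinates of $v^2,\xi^2$. Algorithm (10) becomes

$$\dot x^1=-(x^1+\xi),\qquad \dot v=x^1+\xi,\qquad \dot\xi=-v-(x^1+\xi),$$

starting from $(x^1,v,\xi)=(1,0,0)$. The solution has $x^1(t)=1-te^{-t}$ and $v(t)=te^{-t}$, and $\xi(t)\to-1$. Agent 2 cannot serve the first demand. It holds part of that demand for a while, returns all of it, and retains the multiplier.

Deleting the term $-v$ makes $\xi=-v$ and saves a state. But then $x^1(t)=(1+e^{-2t})/2\to1/2$. Agent 2 can now retain a nonzero multiplier only by holding unserved demand. Theorem 4.1 shows that no regular design saves a state at every agent while remaining exact on all test networks.

## 6. Conclusions

For regular exact algorithms in the model (3), the order $3p+1$ of [1] can be lowered to $2p-1$ and no further. Longer messages, periodic cycling through the demands and a fixed number of set-up rounds do not change this value. For smooth strongly convex costs with known bounds, an aperiodic schedule gives an order independent of $p$ with a stretched-exponential rate.

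We have not determined whether an aperiodic algorithm with bounded gains and order $o(p)$ can converge exponentially. The lower bound also does not address agents with identifiers or knowledge of $N$, or nonlinear algorithms that violate Definition 3.1(ii).
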